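# Sequential choice from populations that imitate random walks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** **We study sequential sampling from known location families when the outcomes from a population may be dependent, but their partial sums have the joint laws of a random walk along all sparse sets of times. The noise densities are assumed regular, with exponential lower tails. If the sparse sets have density zero, the Lai–Robbins bound holds with Cramér's rate in place of the Kullback–Leibler number, and the sample mean index of Katehakis and Robbins is optimal at every instance. If positive density is allowed and some noise is not normal, that index can be improved.**

**Introduction.** There are $N\ge2$ populations, and the $j$th draw from population $i$ yields $Y_{ij}$, with mean $\mu_i$. The $N$ sequences are independent of one another, but the terms of one sequence may be dependent. A policy $\pi$, possibly randomized, makes each choice from the outcomes already seen. Write $P$ for the law of the outcomes, $n_i(t)$ for the number of draws from $i$ up to time $t$, $\mu^*=\max\mu_i$, and $\Delta_i=\mu^*-\mu_i$. The regret is $R_P^\pi(t)=\sum_i\Delta_i\mathbf E_Pn_i(t)$; *Remark 3* relates it to the expected sum of outcomes.

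Katehakis and Robbins (1) showed that, for independent normal outcomes with known variances, an inflated sample mean attains the lower bound of Lai and Robbins (2). Their upper bound uses only the distribution of each sample mean $\bar Y_{ik}$. They therefore extend it to dependent sequences and to indices

$$u_i(t)=\bar Y_{in_i(t)}+h_i\big((\log t)/n_i(t)\big),\qquad\mathbf{[1]}$$

and remark that the lower bound has no analog there. For other noise distributions the constant of such an index generally exceeds that of ref. 2. We ask how much independence is needed before any policy can reduce it.

A *gauge* is an integer-valued function $r(m)\ge2$ of $m=1,2,\dots$, and its *density* is $\rho(r)=\inf_m r(m)/m$. A finite set of nonnegative integers is *sparse* if any $m$ consecutive integers contain at most $r(m)$ of its points. A sequence with partial sums $S_k$, $S_0=0$, is an *$r$-walk with steps $f$* if, for every sparse set $\{k_0<\dots<k_p\}$, the increments $S_{k_j}-S_{k_{j-1}}$ are independent with densities $f^{*(k_j-k_{j-1})}$, the convolution powers of $f$.

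Under any gauge, every sum of consecutive outcomes has exactly the law it would have under independence. The gauge $r\equiv2q$ also makes the outcomes $q$-wise independent. A gauge of density zero can admit any prescribed set of Banach density zero, such as the squares. The gauge $r(m)=m+1$ gives full independence.

Let $f_1,\dots,f_N$ be known densities that are bounded, continuous and positive, with mean zero and finite variance. Assume that $\int f_i(y)\sup_{|u|\le c}|\log f_i(y+u)|\,dy<\infty$ for every $c$, and that $\Lambda_i(\lambda)=\log\int e^{-\lambda y}f_i(y)\,dy$ is finite for some $\lambda>0$. Normal, double exponential and logistic densities qualify. Cramér's rate

$$C_i(x)=\sup_{\lambda\ge0}\{\lambda x-\Lambda_i(\lambda)\}$$

is then a convex increasing bijection of $[0,\infty)$. Put $h_i=C_i^{-1}$. The policy $\pi^0$ samples each population once and thereafter takes one with the largest index **1**. For normal noise $h_i(v)=\sigma_i(2v)^{1/2}$, as in ref. 1.

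Let $\mathcal M_r$ consist of the laws under which each population $i$ is an $r$-walk with steps $f_i(\cdot-\mu_i)$, for some real $\mu_i$. Let $\mathcal C_r$ consist of the policies with regret $o(t^\alpha)$ for every $\alpha>0$ and every $P\in\mathcal M_r$. *Theorem 2* shows that when $\rho(r)=0$, no policy in $\mathcal C_r$ improves on $\pi^0$ to first order at any $P\in\mathcal M_r$. When some $f_i$ is not normal, this holds only if $\rho(r)=0$. Thus exact laws for all the sample means, together with independence of any fixed order, yield none of the advantage of the Kullback–Leibler number over Cramér's rate. The lower bound comes from an example, given in *Theorem 1*.

Upper bounds with Cramér's rate go back to ref. 1 and Agrawal (3); our contribution is the matching bound for all policies and the threshold at which it fails. For independent outcomes see Burnetas and Katehakis (4) and Ramdas (5), and for parametric Markov chains see Anantharam, Varaiya, and Walrand (6). Hira *et al.* (7) give a superlogarithmic lower bound for hidden Markov populations. Fan and Glynn (8) show that optimized policies can fail under dependence that alters the large deviations of the sample means; in our examples these are unaltered. The $r$-walks are relatives of the weak Brownian motions of Föllmer, Wu, and Yor (9); see also refs. 10 and 11. We borrow the idea of repairing low-order marginals by a signed correction from work on product measures (12), along with Hoeffding's decomposition (13) and the change of measure of ref. 2.

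**The Imitation Theorem.** Three lemmata prepare the construction. Fix densities $f$ and $g$ with finite means, let $\mu$ be the mean of $f$, and put

$$I=I_g(\mu)=\sup_{\lambda\in\mathbb R}\Big\{\lambda\mu-\log\int e^{\lambda y}g(y)\,dy\Big\},\qquad \gamma_k(x)=-\log\Big(\delta\inf_{|u|<\delta}g^{*k}(x+u)\Big).$$

Call $g$ *compatible* with $f$ if $f$ is bounded and, for some $\delta\in(0,1]$, $g$ is bounded away from zero on $(\mu-2\delta,\mu+2\delta)$ and $\int f\gamma_1<\infty$. We assume this throughout the section. Since $g$ then charges both sides of $\mu$, $I$ is finite.

Let $G$ be the law of a random walk $0=x_0,x_1,\dots,x_m$ with independent steps of density $g$. Write $[m]=\{1,\dots,m\}$ and $T_A\phi=\mathbf E_G(\phi\mid x_a,\ a\in A)$.

LEMMA 1. *For $s\le m$ there are integers $c_A$, indexed by the sets $A\subset[m]$ with $|A|\le2s$, such that*

$$\sum_A|c_A|\le L:=\sum_{j\le s}2^j\binom mj$$

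*and $\phi=\sum_Ac_AT_A\phi$, $G$-almost surely, for every bounded $\phi$ that depends on at most $s$ of $x_1,\dots,x_m$.*

*Proof:* For $z\in\{0,1\}^m$ and $z_0=1$,

$$z_1\cdots z_m=\prod_{k=1}^m\big(1+z_{k-1}(z_k-1)\big),$$

since the $k$th factor is 0 when $(z_{k-1},z_k)=(1,0)$ and is 1 otherwise. Expand the product, using $z_k^2=z_k$. The monomials $\prod_{a\in A}z_a$, $A\subset[m]$, are linearly independent, so we may replace each by $T_A\phi$. This gives

$$\phi=\sum_{J\subset[m]}\ \sum_{J'\subset J}(-1)^{|J\setminus J'|}\,T_{(J-1)\cup J'}\,\phi,\qquad\mathbf{[2]}$$

where $J-1=\{k-1:k\in J\}$ and the index 0 may be ignored.

Suppose $J=\{k_1<\dots<k_p\}$ with $p>s$, and put $k_{p+1}=m+1$. One of the disjoint intervals $[k_j,k_{j+1}-1]$ contains no coordinate used by $\phi$. Every conditioning set in the inner sum contains $k_j-1$ and, if $j<p$, also $k_{j+1}-1$. By the Markov property, conditioning on $x_{k_j}$ as well changes nothing. The terms of the inner sum therefore cancel in pairs. Only the sets $J$ with $|J|\le s$ remain in Eq. **2**, and they contribute $L$ terms. □

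LEMMA 2. (i) *$\gamma_k\ge0$ and $\gamma_{k+l}(x+y)\le\gamma_k(x)+\gamma_l(y)$.*

(ii) *If $S_k$ has density $f^{*k}$, then $\mathbf E(\gamma_k(S_k)/k-I-\eta)^+\to0$ for every $\eta>0$.*

*Proof:* The infimum of a density over an interval of length $2\delta$ is at most $1/(2\delta)$, so $\gamma_k\ge0$. For $|u|<\delta$, restrict the integral

$$g^{*(k+l)}(x+y+u)=\int g^{*k}(x+v)\,g^{*l}(y+u-v)\,dv$$

to the set where $|v|<\delta$ and $|u-v|<\delta$. This set has length at least $\delta$, which proves *i*.

In *ii* we may take $S_k$ to be a sum of independent variables $Y_j$. By *i*, $\gamma_k(S_k)/k\le k^{-1}\sum_j\gamma_1(Y_j)$, and these averages are uniformly integrable. It remains to prove convergence in probability.

Choose $c>0$ with $\gamma_1\le c$ on $[\mu-\delta,\mu+\delta]$. By *i*, $g^{*j}(x)\ge e^{-cj}$ whenever $|x-j\mu|\le j\delta$. Fix $0<\theta<\min(1,\eta/c)$ and take $j=\lceil\theta k\rceil$. Uniformly for $|x-k\mu|\le j\delta/2$,

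$$g^{*k}(x)\ge e^{-cj}\,G\{|x_{k-j}-(k-j)\mu|<j\delta/2\}\ge e^{-cj-kI-o(k)}.$$

The last step is Cramér's lower bound, which says that a sample mean of size $k$ from $g$ falls in a fixed neighborhood of $\mu$ with probability at least $e^{-kI-o(k)}$. It needs no exponential moments (ref. 14, Theorem 2.2.3). By the law of large numbers, $\gamma_k(S_k)\le k(I+\eta)$ with probability tending to 1. □

LEMMA 3. *For $0<\eta<1$ there is $\rho_0>0$, depending only on $f,g,\eta$, with the following property. Suppose $\rho(r)<\rho_0$, and let $P$ be the law of an $r$-walk with steps $f$. For all large $n$, with $m=n+2$, there are a Borel set $E\subset\mathbb R^n$ with $P(E)\ge1-\eta$ and a probability law $Q_m$ for $0=x_0,x_1,\dots,x_m$ such that:*

(i) *for every sparse $K\subset[m-1]$, the vector $(x_k)_{k\in K\cup\{m\}}$ has the same law under $Q_m$ as under $G$;*

(ii) *the law under $Q_m$ of the middle $n$ increments is at least $e^{-n(I+3\eta)}P(\cdot\cap E)$.*

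*Proof: Constants.* Let $Y_1,Y_2,\dots$ have law $P$. Using *Lemma 2*, choose an integer $b$ and a number $\ell>0$ with

$$\mathbf E(\gamma_b(S_b)/b-I-\eta)^+\le\eta^2/2,\qquad\mathbf E(\gamma_1(Y_1)-\ell)^+\le\eta^2/2.$$

Put $D=\max(\sup f,1/\delta)$, and choose $\rho_0\in(0,1)$ so that

$$2\rho_0\{\log D+b\ell+\log(2e/\rho_0)\}<\eta.\qquad\mathbf{[3]}$$

Let $s=\lfloor\rho_0m\rfloor$. Then $L\le(2e/\rho_0)^{\rho_0m}$. Also $r(m_0)<\rho_0m_0$ for some $m_0$, and covering $[m]$ by intervals of length $m_0$ shows that, for large $m$, every sparse $K\subset[m-1]$ has $|K|+1\le s$.

Divide $Y_1,\dots,Y_n$ into consecutive cells of length $b$, leaving fewer than $b$ terms over. Define

$$V=\sum_{\text{cells}}\big(\gamma_b(\text{cell sum})-b(I+\eta)\big)^++\sum_{j\le n}(\gamma_1(Y_j)-\ell)^+,\qquad E=\{V\le n\eta\}.$$

Two-point sets are sparse, so $\mathbf EV\le n\eta^2$ and $P(E)\ge1-\eta$.

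*Smoothing.* The law $P$ may be singular, so we first replace it by a signed combination of laws with bounded densities. Let $W_0=0,W_1,\dots,W_m$ be the path with increments $\mu,Y_1,\dots,Y_n,\mu$. Let $\xi_0,\dots,\xi_m$ be independent, uniform on $(0,\delta)$, and independent of $Y$. For $B\subset[m-1]$ put

$$X^B_k=W_k+\xi_k\mathbf 1\{k\notin B\}.$$

Let $\nu_B$ be the subprobability law of $(X^B_k-X^B_0)_{k\le m}$ on the event $E$, and put $\nu=\nu_{[m-1]}$. Under $\nu$ the middle increments have law $P(\cdot\cap E)$.

Call $\phi$ a *test function* if it is a bounded function of $(x_k)_{k\in K\cup\{m\}}$ for some sparse $K\subset[m-1]$. For such $\phi$, the integral $\nu_B(\phi)$ depends on $B$ only through $B\cap K$. In the inclusion–exclusion identity

$$\nu(\phi)=\sum_{B\subset[m-1]}\ \sum_{B'\subset B}(-1)^{|B\setminus B'|}\nu_{B'}(\phi),$$

the inner sum therefore vanishes unless $B\subset K$. We may thus restrict the outer sum to sparse $B$. Subsets of sparse sets are sparse, so there are integers $d_B$, not depending on $\phi$, with

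$$\nu(\phi)=\sum_{B\text{ sparse}}d_B\,\nu_B(\phi),\qquad\sum_B|d_B|\le L.\qquad\mathbf{[4]}$$

*Comparison with $G$.* Let $B$ be sparse and $A\subset[m]$. We claim that the marginal of $\nu_B$ on $A$ has Lebesgue density at most $D^{|A|}$. Measure the positions $X^B_a$, $a\in A\cup\{0\}$, from a point of $A\cap B$, or from 0 if $A\cap B$ is empty. This change of coordinates preserves volume. The positions in $A\cap B$ are partial sums of $Y$ along a sparse set, so their joint density is bounded by a factor $\sup f$ for each coordinate. Given $Y$ and the base position, the other coordinates are independent and uniform on intervals of length $\delta$. This proves the claim.

Write $A=\{a_1<\dots<a_p\}$ and $a_0=0$. Every increment of $X^B$, over any interval, differs from that of $W$ by less than $\delta$. Hence the Lebesgue density of the marginal of $G$ on $A$, evaluated at the path $X^B-X^B_0$, is at least $e^{-\Gamma_A}$, where

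$$\Gamma_A=\sum_{j=1}^p\gamma_{a_j-a_{j-1}}(W_{a_j}-W_{a_{j-1}}).$$

For $A=[m]$ this is finite on $E$, so $\nu_B\ll G$.

Now suppose $|A|\le2s$. Split each interval $(a_{j-1},a_j]$ into whole cells and single steps. At most $2s$ cells are cut by $A$, so at most $(2s+1)b$ of the $Y_j$ occur singly. By *Lemma 2i*, on $E$,

$$\Gamma_A\le n(I+2\eta)+(2s+1)b\ell+2\gamma_1(\mu)=:\Gamma.$$

The marginal of $\nu_B$ on $A$ therefore has a density $w_{A,B}\le D^{2s}e^\Gamma$ with respect to that of $G$.

*Correction.* Put $w=\sum_{A,B}c_Ad_Bw_{A,B}$. By inequality **3**, for large $n$,

$$|w|\le L^2D^{2s}e^\Gamma\le e^{n(I+3\eta)}=:1/\theta.$$

For a test function $\phi$, Eq. **4** and *Lemma 1* give

$$\nu(\phi)=\sum_{A,B}c_Ad_B\,\nu_B(T_A\phi)=\sum_{A,B}c_Ad_B\,G(w_{A,B}\,\phi)=G(w\phi).$$

The measure $Q_m=(1-\theta w)G+\theta\nu$ satisfies $Q_m\ge\theta\nu$ and agrees with $G$ on all test functions, including the constant 1. It is therefore a probability law with properties *i* and *ii*. □

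THEOREM 1. *Let $g$ be compatible with $f$, and let $0<\varepsilon<1$. There is $\rho_0=\rho_0(f,g,\varepsilon)>0$ such that the following holds whenever $\rho(r)<\rho_0$. For every $r$-walk $P$ with steps $f$ there is a stationary, exponentially $\beta$-mixing $r$-walk $Q$ with steps $g$ for which, for all large $n$, the laws of the first $n$ outcomes satisfy*

$$Q(\cdot)\ge e^{-n(I+\varepsilon)}P(\cdot\cap E_n),\qquad P(E_n)\ge1-\varepsilon,$$

*for some Borel set $E_n\subset\mathbb R^n$.*

*Proof:* Apply *Lemma 3* with $\eta=\varepsilon/5$, and put $Q_m=G$ for the finitely many $m$ that it does not cover. Mark each integer independently with probability $1-e^{-\eta}$. Between consecutive marks $a$ and $a+m$, let $Y_{a+1},\dots,Y_{a+m}$ be the increments of a path drawn from $Q_m$, independently for different blocks. The resulting law $Q$ is stationary. The outcomes on the two sides of a gap are determined by independent data as soon as each half of the gap contains a mark, so the mixing coefficients decay exponentially.

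Fix a sparse set $K$ and condition on the marks. By *Lemma 3i* and the independence of the blocks, the increments along the union of $K$ and the marks have the joint law of a random walk with steps $g$. So do the increments along $K$. Thus $Q$ is an $r$-walk.

Finally, $-1$ and $n+1$ are consecutive marks with probability $(1-e^{-\eta})^2e^{-\eta(n+1)}$, which exceeds $e^{-2\eta n}$ for large $n$. On that event $Y_1,\dots,Y_n$ are the middle increments of a block of length $n+2$, and *Lemma 3ii* applies. □

**The Optimality Theorem.** We need two more lemmata, one for each bound. Since $\Lambda_i$ is convex and lower semicontinuous, duality gives

$$C_i(x)=\lambda x-\Lambda_i(\lambda)\qquad\mathbf{[5]}$$

when $x>0$ and $\lambda>0$ is the right derivative of $C_i$ at $x$.

LEMMA 4. *For every gauge, $P\in\mathcal M_r$, population $a$, and $\varepsilon>0$,*

$$\sum_{k\ge1}\sum_{j\le t}P\{\bar Y_{ak}+h_a((\log j)/k)\le\mu_a-\varepsilon\}=o(\log t).$$

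*Proof:* Drop the subscript $a$, and put $Z_k=\mu-\bar Y_k$. By Chernoff's bound and the superadditivity of $C$, the $(k,j)$ term is at most $e^{-kC(\varepsilon)}/j$. By dominated convergence it suffices to treat each $k$ separately.

Fix $w>0$. For $v>0$, take $\lambda$ as in Eq. **5** with $x=h(v)$. The line $u\mapsto(u+\Lambda(\lambda))/\lambda$ is the right tangent to $h$ at $v$. The slope of $h$ decreases to a finite limit, so for all large $v$ this line lies below $h+\varepsilon$ on $[v,v+w]$. When $(\log j)/k$ lies in that interval, the event in question therefore implies

$$j\le\exp\{k(\lambda Z_k-\Lambda(\lambda))\}.$$

The right side has mean 1, so these $j$ together contribute at most 1. The sum over $j\le t$ is thus at most $(\log t)/(kw)+O(1)$, and $w$ is arbitrary. □

LEMMA 5. *Under $P$, let population $i$ be an $r$-walk with steps $f$ and mean $\mu_i<\mu^*$. Let $g$ be compatible with $f$, with mean $\mu'>\mu^*$, and let $\rho(r)<\rho_0(f,g,\varepsilon)$. Obtain $Q$ from $P$ by replacing population $i$ with the walk of* Theorem 1. *For every policy, all large $n$, and $t\ge n$,*

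$$R_Q^\pi(t)\ge(\mu'-\mu^*)(t-n)\,e^{-n(I+\varepsilon)}\big(P\{n_i(t)\le n\}-\varepsilon\big).\qquad\mathbf{[6]}$$

*If $R_Q^\pi(t)=o(t^\alpha)$ for every $\alpha>0$, then*

$$\liminf_{t\to\infty}\mathbf E_Pn_i(t)/\log t\ge(1-\varepsilon)/(I+\varepsilon).$$

*Proof:* The event $\{n_i(t)\le n\}$ is determined by the first $n$ outcomes of population $i$, the other populations, and the randomization of the policy. *Theorem 1* therefore bounds its $Q$-probability from below. Under $Q$, each draw from another population costs at least $\mu'-\mu^*$. This proves inequality **6**.

For $0<\alpha<1$, take $n=\lfloor(1-\alpha)(\log t)/(I+\varepsilon)\rfloor$. Inequality **6** gives $\limsup P\{n_i(t)\le n\}\le\varepsilon$, so $\mathbf E_Pn_i(t)\ge(1-\varepsilon-o(1))n$. Let $\alpha\to0$. □

THEOREM 2. *Let the $f_i$ satisfy the assumptions of the Introduction, and put*

$$M(\underline\mu)=\sum_{i:\Delta_i>0}\Delta_i/C_i(\Delta_i).$$

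(i) *For every gauge and every $P\in\mathcal M_r$, $\limsup R_P^{\pi^0}(t)/\log t\le M(\underline\mu)$. In particular $\pi^0\in\mathcal C_r$.*

(ii) *If $\rho(r)=0$, then for every $\pi\in\mathcal C_r$ and every $P\in\mathcal M_r$,*

$$\liminf_{t\to\infty}R_P^\pi(t)/\log t\ge M(\underline\mu).$$

*More generally, given $\underline\mu$ and $\varepsilon>0$, the bound $M(\underline\mu)-\varepsilon$ holds for all gauges of sufficiently small density.*

(iii) *If $\rho(r)>0$ and some $f_i$ is not normal, there is a policy that satisfies* i *and, for some $\underline\mu$, has $\limsup R_P^\pi(t)/\log t<M(\underline\mu)$ at every $P\in\mathcal M_r$ with these means.*

*Proof:* For *i* we use the counting argument of ref. 1. Let $a$ be an optimal population, and let $0<2\varepsilon<\Delta_i$. If $i$ is chosen at time $j+1\le t$ after the initial round, then $u_a(j)\le\mu^*-\varepsilon$ or $u_i(j)>\mu^*-\varepsilon$. By *Lemma 4*, the first case occurs $o(\log t)$ times in expectation. In the second case $k=n_i(j)$ satisfies

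$$\bar Y_{ik}>\mu_i+\varepsilon\qquad\text{or}\qquad k<(\log t)/C_i(\Delta_i-2\varepsilon).$$

Each $k$ occurs at most once among the draws from $i$. Since the variance is finite, $\sum_kP\{\bar Y_{ik}>\mu_i+\varepsilon\}<\infty$ by the theorem of Hsu and Robbins (15). Letting $\varepsilon\to0$ proves *i*.

For *ii*, apply *Lemma 5* to each inferior population with $g=f_i(\cdot-\mu')$. This density is compatible with $f_i(\cdot-\mu_i)$, the law $Q$ belongs to $\mathcal M_r$, and $I=C_i(\mu'-\mu_i)$. Take $\mu'$ close to $\mu^*$ and $\varepsilon$ small. Both assertions follow, because $\rho_0$ depends only on $f$, $g$ and $\varepsilon$.

For *iii*, choose an integer $b\ge1/\rho(r)$. Finite sets of multiples of $b$ are sparse. The sums $U_1,U_2,\dots$ of successive blocks of $b$ outcomes from population $i$ are therefore independent, with density $q(\cdot-b\mu_i)$, where $q=f_i^{*b}$ is continuous and positive.

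For $\Delta>0$, take $\lambda$ as in Eq. **5** with $x=\Delta$, and put $q_\lambda(y)=e^{-\lambda y-b\Lambda_i(\lambda)}q(y)$. Writing KL for the Kullback–Leibler number, we have

$$\mathrm{KL}\big(q(\cdot+b\Delta),q\big)=bC_i(\Delta)+\mathrm{KL}\big(q(\cdot+b\Delta),q_\lambda\big).$$

If the last term vanished for every $\Delta$, then $\log q(y+b\Delta)-\log q(y)$ would always be affine in $y$. The continuous function $\log q$ would be quadratic, so $q$, and hence $f_i$, would be normal. We may thus fix $\Delta$ for which the last term is positive.

The Donsker–Varadhan formula states that $\mathrm{KL}(p,q)$ is the supremum of $\int\psi p-\log\int e^\psi q$ over bounded continuous $\psi$ (ref. 14, Lemma 6.2.13). By bounded approximation, Lipschitz functions suffice. So there is a bounded $\psi$, with Lipschitz constant $c>0$, such that

$$\int e^\psi q=1,\qquad\kappa:=b^{-1}\int\psi(y)\,q(y+b\Delta)\,dy>C_i(\Delta).$$

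Choose $d>0$ with $(\kappa-3cd)/(1+d)>C_i(\Delta)$, and put

$$\Psi_k=\sum_{l\le k/b}\big(\psi(U_l)-2bcd\big).$$

Modify $\pi^0$ in one respect: if $u_i(j)<d$ and $\Psi_{n_i(j)}>(1+d)\log j$, replace $u_i(j)$ by $\min\{u_i(j),-d\}$. Call the new index $u_i'(j)$.

Let $0<\varepsilon<d$. The event $u_i'(j)\le\mu_i-\varepsilon<u_i(j)$ requires both $|\mu_i|<2d$ and $\sup_k\Psi_k>(1+d)\log j$. When $|\mu_i|<2d$, we have $\psi(U_l)-2bcd\le\psi(U_l-b\mu_i)$, so $e^{\Psi_{bl}}$ is a supermartingale in $l$ starting at 1. The event thus has probability at most $j^{-1-d}$, which is summable. Since also $u_i'\le u_i$, the proof of *i* applies to the modified policy.

Now let $\mu_i=-\Delta$ and let all other means be 0. If $u_i'(j)>-\varepsilon$ and $k=n_i(j)$, then $u_i(j)\ge d$ or $\Psi_k\le(1+d)\log j$. The events $\{\bar Y_{ik}>\mu_i+\varepsilon\}$ and $\{\Psi_k<k(\kappa-3cd)\}$ have probabilities summable in $k$, the latter by Hoeffding's inequality. Counting as before, we obtain

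$$\limsup_{t\to\infty}\frac{\mathbf E_Pn_i(t)}{\log t}\le\max\Big\{\frac1{C_i(\Delta+d-\varepsilon)},\ \frac{1+d}{\kappa-3cd}\Big\}<\frac1{C_i(\Delta)}.$$

This proves *iii*. □

We have not determined the best constant for a general gauge of positive density.

*Remark 1:* Improving on $\pi^0$ has a polynomial cost. Let $\rho(r)=0$, and suppose that a policy has $\limsup\mathbf E_Pn_i(t)/\log t\le\tau/C_i(\Delta_i)$ with $0<\tau<1$. Take $n=\lceil\tau'(\log t)/C_i(\Delta_i)\rceil$, with $\tau'$ slightly above $\tau$. Markov's inequality keeps $P\{n_i(t)\le n\}$ away from zero. Taking $\varepsilon$ and $\mu'-\mu^*$ small in inequality **6**, we get, for each $\alpha<1-\tau$, a law $Q\in\mathcal M_r$ with $R_Q^\pi(t)\ge t^\alpha$ for all large $t$.

For example, the density $\frac12e^{-|y|}$ has $C_i(\Delta)\sim\Delta^2/4$ as $\Delta\to0$, while its Kullback–Leibler number is $\Delta+e^{-\Delta}-1\sim\Delta^2/2$. Consider any policy that attains the bound of ref. 2 for this family, and fix $\alpha<1/2$ and $q$. That policy has regret at least $t^\alpha$, for large $t$, on some stationary, exponentially mixing, $q$-wise independent populations whose sample means all have exactly the intended distributions.

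*Remark 2:* *Lemma 5* is not confined to location families. Let $\rho(r)=0$, let the populations be $r$-walks with steps in any given family, and require regret $o(t^\alpha)$ for all $\alpha>0$ throughout this model. Then every inferior population satisfies

$$\liminf_{t\to\infty}\mathbf E_Pn_i(t)/\log t\ge1/\inf_gI_g(\mu_i),$$

where $g$ ranges over the compatible members of the family with mean above $\mu^*$.

For normal steps with unknown variances the infimum is zero. Logarithmic regret is then impossible, although it is attainable under independence (16). The infimum is also zero for a Student location family with finite mean.

For the family of all densities on $[0,1]$, suppose that the density of population $i$ is bounded and vanishes near 0 and 1. Let $g$ approach a Bernoulli law through densities bounded away from zero on $[0,1]$. This shows that the infimum is at most the Kullback–Leibler number between Bernoulli laws with means $\mu_i$ and $\mu^*$. Hence the constant of the Bernoulli index of Garivier and Cappé (17) cannot be reduced for this population, whereas under independence it can (18).

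*Remark 3:* Suppose that the best population $a$ is unique and that the $f_i$ have finite fifth moments. For a centered sum $\tilde S_k$ of $k$ consecutive outcomes,

$$\mathbf E(|\tilde S_k|-\varepsilon k)^+\le\mathbf E|\tilde S_k|^5/(\varepsilon k)^4=O(k^{-3/2}),$$

which is summable. Apply this to the initial sums of each inferior population. Apply it also to the sums of population $a$ taken backward from its $t$th outcome, noting that its first $t$ outcomes have expected sum $t\mu^*$. For every policy and every $\varepsilon>0$, we obtain

$$\Big|t\mu^*-\mathbf E_P\sum_i\sum_{j\le n_i(t)}Y_{ij}-R_P^\pi(t)\Big|\le2\varepsilon\sum_{i\ne a}\mathbf E_Pn_i(t)+O(1).$$

At such instances the bounds of *Theorem 2* therefore hold for the shortfall in the expected sum of outcomes as well.

1. Katehakis, M. N. & Robbins, H. (1995) *Proc. Natl. Acad. Sci. USA* **92,** 8584–8585.
2. Lai, T. L. & Robbins, H. (1985) *Adv. Appl. Math.* **6,** 4–22.
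3. Agrawal, R. (1995) *Adv. Appl. Probab.* **27,** 1054–1078.
4. Burnetas, A. N. & Katehakis, M. N. (1996) *Adv. Appl. Math.* **17,** 122–142.
5. Ramdas, A. (2026) arXiv:2612.15875.
6. Anantharam, V., Varaiya, P. & Walrand, J. (1987) *IEEE Trans. Autom. Control* **32,** 977–982.
7. Hira, T., Boone, V., Ayesta, U. & Verloop, I. M. (2026) arXiv:2606.27448.
8. Fan, L. & Glynn, P. W. (2021) arXiv:2109.13595.
9. Föllmer, H., Wu, C.-T. & Yor, M. (2000) *Ann. Inst. H. Poincaré Probab. Statist.* **36,** 447–487.
10. Parthasarathy, K. R. (2012) arXiv:1210.7773.
11. Benjamini, I., Kozma, G. & Romik, D. (2006) *Electron. Commun. Probab.* **11,** 100–107.
12. Alon, N., Goldreich, O. & Mansour, Y. (2003) *Inf. Process. Lett.* **88,** 107–110.
13. Hoeffding, W. (1948) *Ann. Math. Statist.* **19,** 293–325.
14. Dembo, A. & Zeitouni, O. (1998) *Large Deviations Techniques and Applications* (Springer, New York), 2nd Ed.
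15. Hsu, P. L. & Robbins, H. (1947) *Proc. Natl. Acad. Sci. USA* **33,** 25–31.
16. Cowan, W., Honda, J. & Katehakis, M. N. (2018) *J. Mach. Learn. Res.* **18** (154), 1–28.
17. Garivier, A. & Cappé, O. (2011) *Proc. 24th Conf. on Learning Theory,* 359–376.
18. Honda, J. & Takemura, A. (2010) *Proc. 23rd Conf. on Learning Theory,* 67–79.
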